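# A Short Proof that Determinate Logic Programs are PAC-Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

Džeroski, Muggleton and Russell state that k-clause definitions built from determinate, function-free, nonrecursive Horn clauses of bounded depth are polynomially learnable under simple distributions. Their proof calls on an algorithm of Li and Vitányi. We give a direct proof, consisting of a short covering argument and a union bound. It works under every distribution, and extends to recursive definitions with queries. The learned definition has polynomially many clauses in general, and at most k under the sampling assumption that the original proof needs. We also show that, without that assumption, k clauses cannot be guaranteed unless NP ⊆ P/poly.

## 1 Introduction

Few classes of logic programs are known to be learnable in the PAC model [Valiant 1984]; see [Cohen and Page 1995] for a survey. A basic positive result is Theorem 2 of [Džeroski et al. 1992], a paper we call DMR. It concerns definitions with at most k determinate clauses of bounded depth.

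The proof in DMR converts examples to Boolean vectors, runs the learner of [Li and Vitányi 1991] for monotone k-term DNF, and converts the result back to clauses. That learner expects its vectors to be drawn from the universal distribution **m**. Drawing the *examples* from **m** does not ensure this, since the background knowledge may rule out most vectors. In DMR's family example, the feature $father(X,X)$ is never true.

Our proof works on clauses throughout and calls no other learner. It rests on one observation. Take a positive example that is covered by as few target clauses as possible. At most k−1 false literals explain why the other clauses fail on it, and all positive examples on which those literals are false can be covered by a single clause.

DMR's theorem does not say how many clauses the learner may return. Their statement of the learning problem allows any set of Horn clauses, while their proof aims at k. We treat both readings.

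- With polynomially many clauses allowed, we prove the theorem for all distributions.
- With only k allowed, we prove it when the Boolean vectors are drawn from **m**, as DMR's proof requires.
- With only k allowed and just the examples drawn from **m**, we do not prove it. We show that it is then false unless NP ⊆ P/poly.

Section 2 gives definitions and earlier results, and section 3 an example. Section 4 presents the algorithm, which is analysed in section 5. Section 6 contains the negative result, which the learnability proof does not use. Section 7 lists open questions.

## 2 Inductive Logic Programming

The target predicate $p$ has arity $n$. The background knowledge $\mathcal B$ defines $l$ predicates of arity at most $j$. An *instance* is an $n$-tuple $a$ of ground terms, and an *example* is an instance labelled by the truth value of $p(a)$.

Clauses are function-free, so all their arguments are variables, and their bodies are ordered. As in DMR, the head is $p(X_1,\dots,X_n)$. A repeated head variable can be expressed by adding equality to $\mathcal B$. A variable in a body literal is *old* if it occurs in the head or an earlier literal, and *new* otherwise.

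**Definition 1 Coverage:**
*A clause covers $a$ if the binding of its head variables to $a$ extends to a substitution that makes its body true in $\mathcal B$. A k-clause definition is a set of at most $k$ clauses. It covers $a$ if one of them does.*

**Definition 2 Depth:**
*Head variables have depth 0. A new variable of a literal has depth $d+1$, where $d$ is the largest depth of an old variable of that literal, or 0 if there is none. The depth of a clause is the largest depth of its variables.*

**Definition 3 Determinacy:**
*A clause is determinate if, when its body is executed from left to right on any instance, every literal reached has at most one answer.*

A true ground literal counts as having one answer. Following DMR, we assume that atomic queries to $\mathcal B$ take polynomial time. The numbers $j$ and $k$ and the depth bound $i$ are constants.

**Definition 4 Learnability:**
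*A learner receives $\varepsilon$, $\delta$ and independent random examples. In time polynomial in $n$, $l$, $1/\varepsilon$, $1/\delta$ and the size of the examples, it must return a function-free definition of $p$, of depth at most $i$, over the predicates of $\mathcal B$. It learns under $D$ if, with probability at least $1-\delta$, the instances misclassified by this definition have $D$-probability at most $\varepsilon$.*

Ordinarily the examples are drawn from $D$. In the model of Li and Vitányi they are drawn from **m**, which dominates every enumerable distribution up to a constant factor. There $D$ must be *simple*, meaning that $D\le c\,\mathbf m$ for a constant $c$, on which the learner may depend.

To bound the number of clauses we will use one consequence of domination.

> (∗) For fixed $k$, each vector in $\{0,1\}^s$ with at most $k$ zeros, or at most $k$ ones, has **m**-probability $\Omega((s+1)^{-k-2})$.

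Indeed, the following computable distribution satisfies this bound. Pick $s\ge1$ with probability $1/(s(s+1))$, one of the two constant vectors of length $s$, and $k$ uniform numbers in $\{0,\dots,s\}$. Complement the vector on the set of nonzero positions picked. Conditioning **m** on the length $s$ only increases the probabilities.

Our ingredients have the following sources. The clause built in section 4 is a version of the bottom clause of [Muggleton and Feng 1990] and [Cohen 1995]. Cohen uses it to give a direct proof for $k=1$. Our covering loop adapts the k-term DNF algorithm of [Blum and Singh 1990], in the form that [Hellerstein et al. 2012] call *seed covering*. Their hypotheses may negate features, which a Horn body cannot do. We use false literals only to select examples and leave them out of the clause. Merging clauses in pairs comes from GOLEM [Muggleton and Feng 1990], the use of vectors with few zeros from Li and Vitányi, and the union bound from [Blumer et al. 1987].

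Another known route is to learn k-term DNF as k-CNF [Pitt and Valiant 1988]. This gives a predictor, but not a definition in the language above, and multiplying the k-CNF out can produce exponentially many clauses.

## 3 Example

Suppose that a person is eligible for a passport when either parent is a citizen:

$$eligible(X)\leftarrow mother(X,Y),\ citizen(Y).$$
$$eligible(X)\leftarrow father(X,Z),\ citizen(Z).$$

Here $Y$ and $Z$ are the mother and father of $X$. Each has one binding, so both clauses are determinate, and $i=1$, $j=k=2$. Table 1 gives five examples.

Table 1: A sample for the passport problem

| $X$ | label | $citizen(Y)$ | $citizen(Z)$ | $resident(X)$ |
|---|---|---|---|---|
| ada | + | 1 | 0 | 1 |
| ben | + | 1 | 0 | 0 |
| cy | + | 0 | 1 | 1 |
| dee | + | 1 | 1 | 0 |
| eli | − | 0 | 0 | 1 |

## 4 Constructing clauses from examples

We first build a list $F$ of literals, called *features*, in $i+1$ rounds. Initially only $X_1,\dots,X_n$ are available. In each round, form every *pattern* $q(t_1,\dots,t_s)$ in which $q$ is a background predicate and each argument is either an available variable or one of $j$ blank symbols. The last round uses no blanks. For each pattern not seen before, replace its blanks by fresh variables and append the resulting literal to $F$. The fresh variables are the feature's *outputs*, and become available in the next round. Its other variables are its *inputs*.

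If $N_r$ is the number of features after round $r$, then

$$N_0=0,\qquad N_{r+1}\le l\,(n+jN_r+j)^j. \tag{1}$$

Hence $N=|F|$ is polynomial in $n$ and $l$.

To evaluate $F$ on an instance $a$, give the head variables the values $a$ and go through the list, querying each feature whose inputs all have values. If the query has no answer, the feature is *false*. If it has exactly one, the feature is *true*, and its outputs take their values from that answer. Any other feature is neither true nor false.

A set $T\subseteq F$ is *closed* if it contains the feature that introduces each of its non-head variables. The features true on an instance form a closed set, and intersections of closed sets are closed. For closed $T$, let $C[T]$ be the clause with body $T$, in the order of $F$. It has depth at most $i$.

**Lemma 1**

*(a) Let $T$ be closed. If every feature in $T$ is true on $a$, then $C[T]$ covers $a$. If one is false, it does not.*

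*(b) For each nonrecursive determinate clause $C$ of depth at most $i$, there is a set of features which are all true on each instance covered by $C$, and of which at least one is false on each other instance.*

**Proof:** (a) If all the features are true, the values satisfy the body. Conversely, any substitution satisfying the body agrees with the values wherever they are defined. This follows by induction along $T$, since each value came from a unique answer. Such a substitution therefore answers every query posed by a feature in $T$, so none is false.

(b) Read $C$ from left to right. In each literal, replace the old variables by their images and the new variables by distinct blanks. Take the feature with this pattern, and let its outputs be the images of the new variables. The feature exists because a variable of depth $d$ has an image available after round $d$.

Now execute $C$ on $a$. By induction, each literal reached poses the same query as its feature, and by determinacy that query has at most one answer. So either all these features are true and $C$ covers $a$, or execution fails at a false one and $C$ does not cover $a$. □

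If the learner can tell which literals are determinate, as in step 3 of DMR's Algorithm 1, it omits the other patterns from $F$. The lemma is unaffected. No query then has two answers, so every $C[T]$ is itself determinate.

Call a set of features *safe* if each negative example in the sample makes at least one of them false. For a set $P$ of examples and a set $S$ of features, let $P_S$ consist of the examples in $P$ on which every feature in $S$ is false.

**Algorithm 1**

1. Evaluate $F$ on the sample. Let $P$ be the set of positive examples, and let $\mathcal H=\emptyset$.
2. While $P\neq\emptyset$:
   - find a set $S$ of at most $k-1$ features such that $P_S\ne\emptyset$ and the set $T$ of features true on all of $P_S$ is safe;
   - add $T$ to $\mathcal H$ and remove $P_S$ from $P$.
3. While two members of $\mathcal H$ have a safe intersection, replace them by that intersection.
4. Return the clauses $C[T]$ for $T\in\mathcal H$.

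Step 3 serves only to reduce the number of clauses.

**Example:** Consider just the two parent literals and the three features in table 1. At first $S=\emptyset$ fails, because the positive examples share only the parent literals, which are also true of eli. The choice $S=\{citizen(Z)\}$ selects ada and ben, who also share $citizen(Y)$, and this gives a safe set. Then $S=\emptyset$ selects cy and dee, who share $citizen(Z)$. The two resulting clauses are equivalent to the target.

## 5 Results

**Theorem 1** *Given a sample labelled by a k-clause definition whose clauses are nonrecursive, determinate, function-free and of depth at most $i$, Algorithm 1 returns in polynomial time at most $(N+1)^{k-1}$ clauses that together classify the sample correctly.*

**Proof:** The empty target is trivial, so let the target clauses be $C_1,\dots,C_k$, with repetitions if necessary. Let $T_1,\dots,T_k$ be their feature sets from lemma 1(b). Each $T_t$ is safe.

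We show that step 2 always finds a set $S$. Write $J(a)=\{t: C_t\text{ covers }a\}$, and choose $a\in P$ with $|J(a)|$ least. For each $t\notin J(a)$, put into $S$ one feature of $T_t$ that is false on $a$. Then $a\in P_S$, and $|S|\le k-1$ since $J(a)\neq\emptyset$. Every $b\in P_S$ has $J(b)\subseteq J(a)$, and so $J(b)=J(a)$ by minimality. Thus, for any $t\in J(a)$, all of $T_t$ is true on all of $P_S$. The set $T$ therefore contains $T_t$ and is safe.

Once $S$ has been used, $P_S$ stays empty. So no $S$ is used twice, and there are at most $(N+1)^{k-1}$ candidates. This bounds the number of clauses and makes exhaustive search polynomial.

After step 2, each member of $\mathcal H$ is closed and safe, and each positive example makes some member entirely true. Step 3 preserves these properties. By lemma 1(a), the sample is classified correctly. □

In DMR's setting the determinate literals that introduce variables are always true, and each remaining feature is either true or false. The truth values of the remaining features form the example's *Boolean vector*.

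**Theorem 2** *The k-clause definitions whose clauses are nonrecursive, determinate, function-free and of bounded depth are polynomially PAC-learnable under every distribution. They are also learnable under every simple distribution from examples drawn from **m**. If the Boolean vectors are drawn from **m**, the learned definition can be required to have at most $k$ clauses.*

**Proof:** Run Algorithm 1 on $M\ge((N+1)^k+\ln(1/\delta))/\varepsilon$ examples. Its output is specified by at most $(N+1)^{k-1}$ subsets of $F$, so there are at most $2^{(N+1)^k}$ possible outputs. One whose error exceeds $\varepsilon$ fits the sample with probability at most $e^{-\varepsilon M}$. By theorem 1, the algorithm fails with probability at most $2^{(N+1)^k}e^{-\varepsilon M}\le\delta$.

If $D\le c\,\mathbf m$, sample from **m** and use accuracy $\varepsilon/c$. The error under $D$ is then at most $\varepsilon$.

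Finally, suppose that the vectors are drawn from **m**. By (∗), with probability at least $1-\delta$ a sample of polynomial size contains every vector with at most $k$ zeros. Delete from each $T_t$ the features that are always true, which leaves it safe. Every safe set $T$ now contains some $T_t$. Otherwise, pick a feature from each $T_t\setminus T$. The example on which exactly these are false is negative, yet makes nothing in $T$ false.

Among any $k+1$ safe sets, two therefore contain the same $T_t$ and have a safe intersection. So step 3 ends with at most $k$ sets. Halving $\delta$ accounts for the two ways of failing. □

Even when the learned clauses are not known to be determinate, new instances can be classified in polynomial time: accept when some member of $\mathcal H$ is entirely true. This rule also fits the sample, so the same error bound applies to it.

For recursive definitions we follow DMR's proof in interpreting body literals with predicate $p$ by the target relation, both in learning and in measuring error. As there, termination of the learned program is not guaranteed.

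**Theorem 3** *In this sense, theorem 2 also holds for recursive definitions with $n<j$, given $O(M(l+1)^{j^{i+1}})$ membership and existential queries about $p$, where $M$ is the sample size.*

**Proof:** Treat $p$ as one more background predicate, answered by the queries, and omit the feature $p(X_1,\dots,X_n)$. A target clause with this literal in its body is a tautology and can be discarded. The target relation is a fixed point of its definition, so an instance is positive exactly when some target clause covers it. The proofs above therefore apply.

Each example needs at most one query for each feature with predicate $p$, and there are at most $(n+jN_i+j)^n$ of these. Since $1\le n<j$, (1) gives $N_i=O((l+1)^{j^i})$, and the bound follows. □

For fixed $i$ and $j$, this is the query bound in DMR's Theorem 3.

## 6 On the number of clauses

The assumption on vectors in theorem 2 cannot be replaced by the same assumption on examples, even for clauses of depth 0 over three fixed facts. As in [Pitt and Valiant 1988] and [Aizenstein et al. 1998], the obstacle is the difficulty of writing a concept in a prescribed form.

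We use the NP-completeness of the following problem [Garey and Johnson 1979, problem GT6]: given a graph, can its edges be split into two triangle-free sets?

**Theorem 4** *Let $\mathcal B=\{nand(0,0),\,nand(0,1),\,nand(1,0)\}$, and let instances be drawn from **m** on $\{0,1\}^n$. If nonrecursive 2-clause definitions of depth 0 are polynomially learnable under **m** by nonrecursive function-free definitions with at most two clauses, then NP ⊆ P/poly.*

**Proof:** Identify an instance with the set of positions at which it equals 1. For a graph $G$ on $\{1,\dots,n\}$, let $c_G$ be the concept consisting of the empty set, the singletons and the edges of $G$.

Suppose the edges split into triangle-free sets $E_1$ and $E_2$. The clause whose body lists $nand(X_u,X_v)$ for all $u<v$ with $\{u,v\}\notin E_t$ covers exactly the cliques of $E_t$. These two clauses therefore define $c_G$.

Conversely, consider any nonrecursive function-free clause. Setting its non-head variables to 0 satisfies every literal that contains one. So it covers $a$ exactly when its body has no literal $nand(X_u,X_v)$ with $u,v\in a$. If it covers the three edges of a triangle, it thus covers the triangle's vertex set, which is not in $c_G$. Hence any two clauses that agree with $c_G$ on all sets of size at most 3 yield a triangle-free split: assign each edge to a clause that covers it.

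By (∗), we can choose $\varepsilon=\Omega(n^{-5})$ smaller than the probability of every set of size at most 3. Given $G$, make $n^2$ independent runs of the learner with this $\varepsilon$ and $\delta=1/2$. Label the instances by $c_G$, and stop each run at its time bound. Accept if some run yields a triangle-free split, which is easily checked. A graph with no split is never accepted, and a graph with one is rejected with probability at most $2^{-n^2}$.

The unlabelled instances and the coin tosses do not depend on $G$, and there are fewer than $2^{n^2}$ graphs. As in [Adleman 1978], some one choice of instances and tosses therefore works for all graphs on $n$ vertices. With this choice as advice, the NP-complete problem is solved in polynomial time. □

## 7 Further work

Theorem 1 gives $(N+1)^{k-1}$ clauses, while theorem 4 is evidence that $k$ is unattainable in general. It would be useful to know how few clauses a polynomial-time learner can guarantee, and which kinds of background knowledge permit $k$.

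For recursive targets, one would also like a hypothesis that remains accurate when it answers its own recursive calls. [Cohen 1995] obtains this for restricted programs of one or two clauses. The argument given here does not address it.
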